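\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bs}[1]{{\boldsymbol{#1}}}
\newcommand{\wn}[1]{\|#1\|_{\omega}}

\title[A lattice path proof of the weighted total degree estimate]
{A lattice path proof of the error estimate for weighted total degree
polynomial approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The dimension weighted fast multipole method of Harbrecht, Multerer and Quizi
rests on an error estimate for weighted total degree approximation on the unit
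cube. It concerns functions with a bounded analytic extension into a product of
neighborhoods of $[0,1]$ whose inverse radii are summable. We prove this
estimate, with the same constant, from Cauchy's inequality and a count of the
points at which lattice paths leave a weighted $\ell^1$-ball. The approximation
operator, originally written as a sum of tensor products of nonlinear maps, is
understood as the truncated Chebyshev series, and we justify this reading. Under
the same assumptions, we also show that a damped truncation satisfies an
estimate without the cardinality of the index set, with $3^d$ in place of
$2^{d+1}$ in dimension $d$.
\end{abstract}

\maketitle

\section{Introduction}
Polynomial approximation in many variables becomes affordable when the variables
are of decreasing importance. For analytic functions, importance is measured by
the size of the region of analyticity in each variable, and it is exploited by
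bounding a weighted total degree. Harbrecht, Multerer and Quizi \cite{HMQ} use
such polynomials in the farfield of a fast multipole method. Their compression
error bounds derive from one approximation result, \cite[Theorem~4.6]{HMQ},
which we recall as \eqref{eq:goal} below.

The proof in \cite{HMQ} adapts an argument from sparse grid collocation and
quadrature, see \cite{HHPS,NTW}. It quotes Bernstein's univariate approximation
theorem, deduces bounds for detail operators, tensorizes them, and estimates the
terms of a telescoping operator identity one by one. A second line of work
starts from the classical decay of expansion coefficients, see, e.g.,
\cite{BM,Tre}, and sums the omitted terms. Sharp two-sided bounds for such sums
are found in \cite{GO}, and asymptotic ones, obtained by comparing lattice point
counts with volumes, in \cite{TWZ}. A brief summation is possible if one gives
up a fraction of the exponential rate, see, e.g., \cite[Section~5.2]{DLS}, but
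the resulting bound does not imply \eqref{eq:goal} for a fixed fraction.

In this article, we also start from the coefficients, and we index them by the
whole lattice $\Z^d$. Each omitted index is joined to the origin by a staircase
path, which we cut where it first leaves the set of retained indices. All
indices with the same exit point are then estimated at once, by translating a
single sum over $\Z^d$. What remains is to count exit points. Ordering the
coordinates along the path is an idea borrowed from the telescoping identity of
\cite{NTW}. However, neither that identity, nor a univariate approximation
theorem, nor any bound for detail operators is needed.

Our main contribution is the resulting proof, which consists of
Lemma~\ref{lem:cauchy} and Theorem~\ref{thm:main}. Its only analytic tool is the
Laurent expansion, and it explains each factor of the estimate. It assumes, as
\cite{HMQ} does, a bounded analytic extension and summable inverse radii, but it
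does not require the radii to be ordered. One point of the original statement
has to be made precise, since its operator involves tensor products of nonlinear
maps. We use the only bounded linear operator that agrees with the original
formula on products of Chebyshev polynomials. An example shows that the estimate
fails if the nonlinear maps are instead applied one variable at a time.

Section~\ref{sec:problem} fixes the setting and the operator.
Section~\ref{sec:proof} contains the proof. Section~\ref{sec:damped} is a
supplement, not needed for that proof, in which a damping due to Babenko
\cite{Bab} removes the cardinality of the index set from the bound for the best
approximation. Section~\ref{sec:conclusion} sums up.

We write $\N=\{0,1,2,\ldots\}$, and $\|\cdot\|_\infty$ is the maximum norm on
the unit cube.

\section{Problem statement}\label{sec:problem}
Let $\tau_1,\tau_2,\ldots$ be positive numbers and let $d\ge1$. As in
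\cite{HMQ}, we set
\[
\bs\Sigma(\bs\tau):=\big\{\bs z\in\mathbb{C}^d:
\operatorname{dist}(z_k,[0,1])\le\tau_k\text{ for }k=1,\ldots,d\big\}
\]
and
\[
\rho_k:=2\tau_k+\sqrt{1+4\tau_k^2},\qquad\omega_k:=\log\rho_k,
\qquad\text{so that}\quad\sinh\omega_k=2\tau_k.
\]

\begin{assumption}\label{ass}
We have $\sum_k\tau_k^{-1}<\infty$, and $v\in C([0,1]^d)$ has an analytic
extension $\tilde v$ into the interior of $\bs\Sigma(\bs\tau)$ with
$|\tilde v|\le M$.
\end{assumption}

Under the hypotheses of \cite[Theorem~4.6]{HMQ}, this holds with
$M=\|\tilde v\|_{C(\bs\Sigma(\bs\tau))}$. Since $\rho_k-1\ge2\tau_k$, the
constant
\[
c_\Pi:=\prod_{k=1}^\infty\frac{\rho_k+1}{\rho_k-1}
\le\prod_{k=1}^\infty\big(1+\tau_k^{-1}\big)
\]
is finite. It does not depend on $d$ and is the smallest constant admitted in
\cite[Lemma~4.3]{HMQ}. For real $q\ge0$, let
\[
\Lambda_{q,k}:=\big\{\bs\alpha\in\N^k:
\omega_1\alpha_1+\cdots+\omega_k\alpha_k\le q\big\},\qquad
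\mathcal{P}_q:=\operatorname{span}\{\bs x^{\bs\alpha}:\bs\alpha\in\Lambda_{q,d}\}.
\]
Appending zeros shows that $1=|\Lambda_{q,0}|\le|\Lambda_{q,1}|\le\cdots$.
The estimate to be proven reads
\begin{equation}\label{eq:goal}
\|v-P_qv\|_\infty\le c_\Pi\,|\Lambda_{q,d-1}|\,2^{d+1}e^{-q}M.
\end{equation}

In \cite{HMQ}, the operator $P_q\colon C([0,1]^d)\to\mathcal{P}_q$ is given by
the formula
\begin{equation}\label{eq:formal}
\sum_{\bs\alpha\in\Lambda_{q,d}}
\Delta_{\alpha_1}\otimes\cdots\otimes\Delta_{\alpha_d},\qquad
\Delta_j:=U_j-U_{j-1},\quad U_{-1}:=0,
\end{equation}
where $U_jf$ is the best uniform approximation of $f$ of degree at most $j$.
As $U_j$ is not linear, \eqref{eq:formal} has an immediate meaning only on
products of univariate functions. Consider the Chebyshev polynomials
\[
T_j\Big(\frac{1+\cos\theta}{2}\Big):=\cos j\theta\quad(j\in\Z),\qquad
T_{\bs n}(\bs x):=T_{n_1}(x_1)\cdots T_{n_d}(x_d)\quad(\bs n\in\Z^d).
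\]
We have $U_iT_j=T_j$ for $i\ge|j|$, while $U_iT_j=0$ for $i<|j|$ because $T_j$
equioscillates at $|j|+1$ points. In terms of the norm
\[
\wn{\bs n}:=\omega_1|n_1|+\cdots+\omega_d|n_d|,
\]
formula \eqref{eq:formal} therefore prescribes
\begin{equation}\label{eq:P}
P_qT_{\bs n}=\begin{cases}T_{\bs n},&\wn{\bs n}\le q,\\
0,&\wn{\bs n}>q.\end{cases}
\end{equation}

\begin{definition}\label{def:P}
We denote by $P_q\colon C([0,1]^d)\to\mathcal{P}_q$ the truncation of the
Chebyshev series to $\Lambda_{q,d}$. Since polynomials are dense, it is the only
bounded linear operator satisfying \eqref{eq:P}.
\end{definition}

Equivalently, $P_q$ is \eqref{eq:formal} with the Chebyshev partial sums in the
role of $U_j$. The other conceivable reading of \eqref{eq:formal} has to be
discarded.

\begin{remark}
If the nonlinear maps in \eqref{eq:formal} act on one variable after the other,
then \eqref{eq:goal} is false. Take $d=2$, $\omega_1=\omega_2=1$, $y_k:=2x_k-1$
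and $v:=(y_1-y_2)^2$. By symmetry, we may begin with the first variable, which
gives
\[
U_0v=\tfrac12(1+|y_2|)^2,\qquad U_1v=\tfrac12-2y_1y_2+y_2^2,\qquad
U_jv=v\quad(j\ge2).
\]
With $h:=|y_2|$, the functions $\Delta_0v-h$, $\Delta_1v+h$ and $\Delta_2v$ are
thus quadratic polynomials with sum $v$. In the second variable, we use
$U_j(p\pm h)=p\pm U_jh$ for $\deg p\le j$. For integers $q\ge4$, formula
\eqref{eq:formal} then yields $\sum_{j=0}^2U_{q-j}(\Delta_jv)=v+\Delta_qh$.
Hence \eqref{eq:goal} would imply $\|\Delta_qh\|_\infty=O(qe^{-q})$. By Markov's
inequality, $\|p'\|_\infty\le2q^2\|p\|_\infty$ for $\deg p\le q$, the function
$h=\sum_q\Delta_qh$ would be continuously differentiable, which it is not.
\end{remark}

\section{Weighted total degree approximation by lattice paths}\label{sec:proof}
The constant $c_\Pi$ enters through the product of geometric series
\begin{equation}\label{eq:mass}
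\sum_{\bs n\in\Z^d}e^{-\wn{\bs n}}
=\prod_{k=1}^d\sum_{j\in\Z}\rho_k^{-|j|}
=\prod_{k=1}^d\frac{\rho_k+1}{\rho_k-1}\le c_\Pi.
\end{equation}
Up to the factor $M$, the terms of this sum dominate the Chebyshev coefficients
of $v$. This is classical, compare \cite{BM,Tre}, and we include the proof.

\begin{lemma}\label{lem:cauchy}
Under Assumption~\ref{ass}, there is a uniformly convergent expansion
\[
v=\sum_{\bs n\in\Z^d}a_{\bs n}T_{\bs n}\qquad\text{with}\qquad
|a_{\bs n}|\le Me^{-\wn{\bs n}}.
\]
\end{lemma}

\begin{proof}
Let $J(z):=(2+z+z^{-1})/4$, so that
$J(e^{i\theta})=(1+\cos\theta)/2\in[0,1]$. For real $s$ with $|s|<\omega_k$,
\[
\big|J(e^{s+i\theta})-J(e^{i\theta})\big|
=\tfrac12\big|(\cosh s-1)\cos\theta+i\sinh s\sin\theta\big|
\le\tfrac12\sinh|s|<\tau_k.
\]
Thus $g(\bs z):=\tilde v\big(J(z_1),\ldots,J(z_d)\big)$ is analytic and bounded
by $M$ on the product of the annuli $\rho_k^{-1}<|z_k|<\rho_k$. Let
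$g(\bs z)=\sum_{\bs n}a_{\bs n}\bs z^{\bs n}$ be its Laurent series. Cauchy's
inequality on the torus $|z_k|=r_k$ reads $|a_{\bs n}|\le M\bs r^{-\bs n}$, and
$r_k\to\rho_k^{\operatorname{sign}n_k}$ gives the asserted bound. At each of the
points $(e^{\pm i\theta_1},\ldots,e^{\pm i\theta_d})$, the function $g$ takes
the value $v(\bs x)$, where $x_k=(1+\cos\theta_k)/2$. Averaging the Laurent
series over the $2^d$ choices of signs turns $\bs z^{\bs n}$ into
$T_{\bs n}(\bs x)$. The convergence is uniform by \eqref{eq:mass}.
\end{proof}

We can now prove the theorem of Harbrecht, Multerer and Quizi.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the operator $P_q$ from Definition~\ref{def:P}
satisfies, for all $q\ge0$,
\[
\|v-P_qv\|_\infty\le c_\Pi\,|\Lambda_{q,d-1}|\,2^{d+1}e^{-q}M.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cauchy}, \eqref{eq:P} and $\|T_{\bs n}\|_\infty=1$, the error
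is at most $M\sum_{\wn{\bs n}>q}e^{-\wn{\bs n}}$.

Given $\bs n$ with $\wn{\bs n}>q$, walk from $\bs0$ to $\bs n$ in unit steps,
moving the first coordinate from $0$ straight to $n_1$, then the second one to
$n_2$, and so on. Call the first point $\bs m$ of this path with $\wn{\bs m}>q$
the \emph{exit point} of $\bs n$. Each $m_k$ lies between $0$ and $n_k$, so
\[
\wn{\bs n}=\wn{\bs m}+\wn{\bs n-\bs m}>q+\wn{\bs n-\bs m}.
\]
By \eqref{eq:mass}, all $\bs n$ with the same exit point together contribute at
most $c_\Pi e^{-q}$ to the sum.

It remains to count the exit points. If $\bs m$ is reached by a step in the
$k$-th coordinate, then $m_{k+1}=\cdots=m_d=0$. Moreover,
$(|m_1|,\ldots,|m_{k-1}|)\in\Lambda_{q,k-1}$, and $|m_k|$ is the least positive
integer that makes $\wn{\bs m}$ exceed $q$. Hence $\bs m$ is determined by $k$,
an element of $\Lambda_{q,k-1}$, and $k$ signs. The number of exit points is
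therefore at most
\[
\sum_{k=1}^d2^k|\Lambda_{q,k-1}|\le2^{d+1}|\Lambda_{q,d-1}|.\qedhere
\]
\end{proof}

The power of two merely counts signs, and zero entries need none. This gives an
alternative bound, which is better when the index set is small compared to
$2^d$.

\begin{corollary}
In Theorem~\ref{thm:main}, the factor $2^{d+1}$ may be replaced by
$2d\,|\Lambda_{q,d-1}|$.
\end{corollary}

\begin{proof}
We use downward closedness as in \cite[Section~5.1]{HHPS}. If
$\bs\alpha\in\Lambda_{q,k-1}$ has $s$ nonzero entries, then setting some of them
to zero produces $2^s$ distinct elements of $\Lambda_{q,k-1}$. So at most
$2^{s+1}\le2|\Lambda_{q,d-1}|$ exit points belong to the pair $(k,\bs\alpha)$,
and there are at most $d\,|\Lambda_{q,d-1}|$ pairs.
\end{proof}

\begin{remark}\label{rem:interp}
Since $P_qv\in\mathcal{P}_q$, the bound \eqref{eq:goal} also holds for the best
approximation from $\mathcal{P}_q$. This is what the analysis of the multipole
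method requires, see \cite[Corollary~4.9]{HMQ}. Indeed, if $I_q$ is an
interpolation operator onto $\mathcal{P}_q$ with Lebesgue constant $L_q$, then
\[
\|v-I_qv\|_\infty=\|(v-p)-I_q(v-p)\|_\infty\le(1+L_q)\|v-p\|_\infty
\quad\text{for all }p\in\mathcal{P}_q.
\]
\end{remark}

\section{Damped weighted total degree approximation}\label{sec:damped}
For $d\ge2$, the factor $|\Lambda_{q,d-1}|$ grows with $q$, which causes the loss
of rate in \cite[Corollaries~4.7 and~4.9]{HMQ}. It can be avoided by using, with
the coefficients from the proof of Lemma~\ref{lem:cauchy}, the polynomial
\[
Q_qv:=\sum_{\wn{\bs n}\le q}\Big(1-e^{-2(q-\wn{\bs n})}\Big)a_{\bs n}T_{\bs n}
\in\mathcal{P}_q.
\]
The damping factors are the weighted counterpart of those in Babenko's method
for bounded analytic functions in a disc, see \cite{Bab} and the survey
\cite{Far}. To apply them on the cube, we first pass to a power series, as one
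does with the inverse Faber operator.

\begin{lemma}\label{lem:fold}
Let Assumption~\ref{ass} hold and let $1<r_k<\rho_k$ for $k=1,\ldots,d$. On the
torus $|z_k|=r_k$, we have
\[
\bigg|\sum_{\bs n\in\Z^d}a_{\bs n}z_1^{|n_1|}\cdots z_d^{|n_d|}\bigg|
\le M\prod_{k=1}^d\bigg(2+\frac{r_k^2+1}{r_k^2-1}\bigg).
\]
\end{lemma}

\begin{proof}
Suppose that $f(z)=\sum_{j\in\Z}b_jz^j$, with $b_{-j}=b_j$, converges absolutely
and is bounded by $N$ on a circle $|z|=r>1$. Then
$|b_j|=|b_{|j|}|\le Nr^{-|j|}$, and on this circle
\[
\bigg|\sum_{j\in\Z}b_jz^{|j|}\bigg|
=\bigg|2f(z)-\sum_{j\in\Z}b_jz^{-|j|}\bigg|
\le\bigg(2+\frac{r^2+1}{r^2-1}\bigg)N.
\]
Apply this to $g$ in the variable $z_1$, then to the result in $z_2$, and so on,
with the other variables fixed on their circles. This is permitted for two
reasons. First, $g$ is invariant under $z_k\mapsto z_k^{-1}$, so $a_{\bs n}$ is
even in each $n_k$. Second, all series involved are dominated by
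$M\sum_{\bs n}\prod_k(r_k/\rho_k)^{|n_k|}<\infty$.
\end{proof}

Integration against the Poisson kernel of a half-plane now produces the damping.

\begin{theorem}\label{thm:damped}
Under Assumption~\ref{ass}, we have, for all $q\ge0$,
\[
\|v-Q_qv\|_\infty\le c_\Pi\,3^de^{-q}M.
\]
\end{theorem}

\begin{proof}
Let $0<s<1$ and let $K_s$ be the product in Lemma~\ref{lem:fold} for
$r_k=\rho_k^s$. Insert $z_k=e^{(s+it)\omega_k\pm i\theta_k}$ into that lemma and
average over the signs. After multiplication by $e^{-(s+it)q}$, this gives
\[
\bigg|\sum_{\bs n\in\Z^d}e^{(s+it)(\wn{\bs n}-q)}a_{\bs n}T_{\bs n}(\bs x)\bigg|
\le K_se^{-sq}M\qquad\text{for }t\in\mathbb{R},\ \bs x\in[0,1]^d.
\]
The series converges uniformly in $t$. We integrate it against the probability
density $s/\big(\pi(s^2+t^2)\big)$ and use, for real $\lambda$,
\[
\int_{\mathbb{R}}e^{(s+it)\lambda}\frac{s\,\mathrm{d}t}{\pi(s^2+t^2)}
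=e^{s\lambda-s|\lambda|}=\min\{1,e^{2s\lambda}\}.
\]
The result is
\[
\bigg|\sum_{\bs n\in\Z^d}\min\big\{1,e^{-2s(q-\wn{\bs n})}\big\}
a_{\bs n}T_{\bs n}(\bs x)\bigg|\le K_se^{-sq}M.
\]
Only finitely many terms on the left depend on $s$. As $s\to1$, the left-hand
side tends to $|(v-Q_qv)(\bs x)|$, and the $k$-th factor of $K_s$ tends to
$2+\frac{\rho_k^2+1}{\rho_k^2-1}\le3\,\frac{\rho_k+1}{\rho_k-1}$.
\end{proof}

By Remark~\ref{rem:interp}, the interpolation error is consequently at most
$(1+L_q)c_\Pi3^de^{-q}M$.

\begin{remark}
A prefactor which is independent of $q$ must grow exponentially in $d$. Take
$v(\bs x):=\prod_{k=1}^d(2x_k-1)$, $M:=\prod_{k=1}^d(1+2\tau_k)$ and
$q:=\lceil\omega_1+\cdots+\omega_d\rceil-1$. Each monomial in $\mathcal{P}_q$
omits a variable. Hence every $p\in\mathcal{P}_q$ satisfies
$\sum_{\bs x\in\{0,1\}^d}v(\bs x)\big(v(\bs x)-p(\bs x)\big)=2^d$, and so
$\|v-p\|_\infty\ge1$. On the other hand, $\rho_k\ge4\tau_k$ yields
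\[
e^{-q}M\le e\prod_{k=1}^d\frac{1+2\tau_k}{\rho_k}
\le e\,2^{-d}\prod_{k=1}^d\Big(1+\frac2{\rho_k}\Big)\le e\,2^{-d}c_\Pi.
\]
The smallest $K$ for which the best approximation error is at most $Ke^{-q}M$,
for all $q$ and all $v$ as in Assumption~\ref{ass}, thus lies between
$2^d/(e\,c_\Pi)$ and $3^dc_\Pi$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
With the operator read as the truncated Chebyshev series, the error estimate of
\cite{HMQ} follows from Cauchy's inequality and one count. The factor $e^{-q}M$
bounds the coefficient at an exit point, $c_\Pi$ accounts for all indices behind
that point, and $2^{d+1}|\Lambda_{q,d-1}|$ bounds the number of exit points. For
the best approximation of the same functions, the last factor can be replaced by
$3^d$. We have not determined the optimal base between $2$ and $3$.

\end{document}
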